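\documentclass{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{corollary}{\bf Corollary}
\newtheorem{remark}{\bf Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Bh}{\mathcal B}
\newcommand{\Hz}{\mathcal H}
\newcommand{\En}{\mathcal E}
\newcommand{\rb}{\mathrm b}
\newcommand{\rd}{\mathrm d}
\newcommand{\rr}{\mathrm r}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Near-optimal data-driven predictive control of linear systems with two-sided constraints, uniformly in the initial state}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Guarantees for data-driven model predictive control (MPC) with noisy data usually fix a bounded set of initial states and then require the noise to be small relative to this set. We remove this dependence and, at the same time, obtain nearly optimal performance. The plant is an unknown controllable and observable linear system. Its input and any selection of its outputs are confined to a compact convex set, and the stage cost is convex with quadratic growth. We propose a multi-step scheme with growing horizons, online data, a small probing signal, and a tracking feedback. Below a plant-dependent bound on noise and disturbances, it satisfies the constraints and is practically stabilizing. Up to a noise term per time step, its cost is within any prescribed factor above one of the infinite-horizon optimum for the exact model with slightly tightened constraints. One tuning and one noise bound serve the entire, possibly unbounded, domain of this optimum, given a short admissible initial record. If only the input is constrained and all poles lie in the closed unit disc, the guarantee is global and holds relative to the untightened optimum.
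\end{abstract}

\section{Introduction}
Data-driven MPC predicts with measured trajectories in place of a model~\cite{Willems,DeePC}. Its natural benchmark is the best controller that knows the plant exactly. From which initial states can a controller with noisy data match this benchmark, and at what cost?

The obstacle is that the prediction error grows with the size of the signals, whereas the input is bounded. The set of states that can be steered to the origin is often unbounded, for instance in the presence of integrators or undamped modes. At any fixed noise level, the prediction error can then exceed the available input by an arbitrary factor. We show that the benchmark can nevertheless be approached uniformly.

\subsection*{Related work}
Our starting point is the work of Bongard, Berberich, K\"ohler, and Allg\"ower~\cite{Bongard} on data-driven MPC without terminal ingredients. For a given sublevel set of a Lyapunov function, they find a horizon and then a noise bound that ensure practical stability. Both depend on the sublevel set. They leave hard output constraints for this scheme as a conjecture, and name the closed-loop comparison with model-based MPC as an open topic. Further stability results for inexact data or learned models appear in~\cite{TEC,Inherent,WangAngeli,YangShi,Bold}; see~\cite{Survey} for a survey.

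With an exact model, a controllable plant can be globally stabilized by bounded inputs if and only if its poles lie in the closed unit disc~\cite{YSS}. MPC achieves this with a horizon that depends on the initial state~\cite{ZhengMorari}. The suboptimality estimates of~\cite{GrueneRantzer} require the value function to be bounded by a multiple of the stage cost, which fails globally even for one integrator with bounded input.

For unknown plants with bounded inputs, adaptive control gives bounded signals for certain plants with integrators~\cite{ZhangEvans,Feng}. High-probability stability bounds under stochastic disturbances are derived in~\cite{Siriya} for $\|A\|\le1$, and in~\cite{Lei} for an adaptive MPC scheme. These results concern stability. We know of no published result that approaches the constrained optimal cost uniformly on an unbounded domain from data with worst-case noise.

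Several ingredients are borrowed. The $\ell_1$-norm on the data weights is from~\cite{DeePC}, prediction by short segments is used in~\cite{ODwyer}, and the split into a plan and a tracking feedback follows tube MPC~\cite{Tube}. Probing toward the boundary of the known region is in the spirit of~\cite{KearnsSingh}, and the determinant argument is that of barycentric spanners~\cite{Spanner}. Joining trajectories by cut-off functions is standard in the calculus of variations~\cite{DalMaso}, and our extrapolation bound is an elementary inequality of Tur\'an type~\cite{Turan}.

\subsection*{Contribution}
For minimal linear plants with two-sided convex constraints and small noise, we prove constraint satisfaction, practical stability, and a near-optimal cost bound on an arbitrarily large fraction of the maximal region of attraction. The plant may be unstable. Neither the tuning nor the noise bound depends on the initial state. The scheme extends that of~\cite{Bongard} by online data, probing, and a tracking feedback, and its planning problem has no terminal cost or terminal constraint.

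Two arguments carry the proof. First, a fixed geometric schedule of horizons is nearly optimal for all these initial states at once, although the early horizons may be far too short for stability. Second, probing that spends a small fraction of the planned cost reveals every direction which a good plan can use during the next, much longer, horizon.

\subsection*{Outline}
Section~\ref{sec:prelim} contains the setting and the data-based model, and Section~\ref{sec:nom} studies nominal trajectories. The scheme and the main theorem are in Section~\ref{sec:robust}. Section~\ref{sec:ex} gives an example and Section~\ref{sec:concl} concludes.

\subsection*{Notation}
The Euclidean norm is $\|\cdot\|$, and time intervals consist of integers. For a signal $w$, the vector $w_{[a,b]}$ stacks $w_a,\dots,w_b$, and $\|w\|_I^2=\sum_{t\in I}\|w_t\|^2$. We omit $I$ if it is the whole time axis. The forward difference is $\Delta\phi_t=\phi_{t+1}-\phi_t$.

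\section{Preliminaries}\label{sec:prelim}
\subsection{Problem setting}
Consider the unknown system
\begin{align}\label{eq:sys}
\begin{split}
x_{t+1}&=Ax_t+Bu_t+d_t,\\
y_t&=Cx_t+Du_t,\qquad \tilde y_t=y_t+\varepsilon_t,
\end{split}
\end{align}
with $x_t\in\R^n$, $u_t\in\R^m$, $y_t\in\R^p$, where $(A,B)$ is controllable and $(A,C)$ is observable. Disturbance and noise are arbitrary subject to $\|d_t\|,\|\varepsilon_t\|\le\bar\varepsilon$. We know $n$, $\bar\varepsilon\in(0,1]$, and an upper bound $l\ge1$ on the lag. We write $w=(u,y)$ and $\tilde w=(u,\tilde y)$. A trajectory $w$ is \emph{nominal} if $d=0$.

The constraints are
\begin{align}\label{eq:con}
Ew_t\coloneqq(u_t,Gy_t)\in\mathbb K,
\end{align}
where $G$ is any matrix and $\mathbb K$ is compact and convex with $0$ in its interior. We call such constraints \emph{two-sided}. Pure input constraints correspond to $G=0$. With the sublinear function $\gamma(w)=\inf\{a>0:Ew\in a\mathbb K\}$, they read $\gamma(w_t)\le1$.

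The stage cost $\ell$ is convex and lies between two positive multiples of $\|w\|^2$. An example is $\|u\|_R^2+\|y\|_Q^2$ with $Q,R\succ0$, possibly with quadratic penalties for soft constraints. Put $J_I(w)=\sum_{t\in I}\ell(w_t)$ and $J=J_{[0,\infty)}$. The benchmark is
\begin{align*}
V_\delta(x)=\inf\{J(w):\ &w\text{ nominal with initial state }x,\\
&\gamma(w_t)\le1-\delta\text{ for all }t\ge0\}.
\end{align*}
The set $\mathbb X=\{V_0<\infty\}$ consists of all states that can be steered to the origin under~\eqref{eq:con}. By scaling, $\{V_\delta<\infty\}=(1-\delta)\mathbb X$. We fix $\delta\in(0,\frac12]$.

Two records are available at time $0$:
\begin{itemize}
\item an offline trajectory of~\eqref{eq:sys}, with disturbance and noise, whose input is persistently exciting of order $l+1+n$, i.e., its Hankel matrix of this depth has full row rank;
\item the measurements $\tilde w_t$ for $t\in[-l-n,-1]$, during which~\eqref{eq:con} is assumed to hold.
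\end{itemize}

The letter $c$ and the symbol $O(\cdot)$ denote constants that may change from line to line. They depend only on the plant, $l$, $G$, $\mathbb K$, $\ell$, $\delta$, and the input and initial state of the offline experiment. They never depend on $x_0$, on time, on $\bar\varepsilon$, or on the design parameter $\kappa$ introduced below.

We use three elementary facts. By \emph{observability}, any $l$ consecutive samples of a nominal trajectory determine its state at their start and at their end linearly. For~\eqref{eq:sys}, the same holds up to $O(\bar\varepsilon)$. Next, fix $K$ with $A+BK$ nilpotent. For any sequence $f$,
\begin{align}\label{eq:deadbeat}
\check x_t=\sum_{j=1}^n(A+BK)^{j-1}f_{t-j},\qquad\check u_t=K\check x_t
\end{align}
satisfy $\check x_{t+1}=A\check x_t+B\check u_t+f_t$. The \emph{deadbeat response} from $x$ is the nominal trajectory under $u_t=Kx_t$. It is $O(\|x\|)$ and vanishes after $n$ steps. Finally, by convexity, $\ell$ has Lipschitz constant $ca$ on the ball of radius $a$. Hence
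\begin{align}\label{eq:young}
\ell(w+v)\le(1+\theta)\ell(w)+c\|v\|^2/\theta,\qquad\theta\in(0,1].
\end{align}

\subsection{The Fundamental Lemma and the data-based model}
A \emph{window} of a signal is a vector $w_{[t-l,t]}\in\R^r$, where $r=(m+p)(l+1)$. Let $\Bh$ be the subspace of nominal windows.

\begin{lemma}[Fundamental Lemma~\cite{Willems}]\label{lem:FL}
If the input of a nominal trajectory is persistently exciting of order $l+1+n$, then its windows span $\Bh$.
\end{lemma}

Let the columns of $H^\rd$ be the measured offline windows, and those of $H$ be all windows measured so far, offline or online. Define the norm
\begin{align}\label{eq:Hnorm}
\|z\|_H=\min\{\|\alpha\|_1+\|\sigma\|/\bar\varepsilon:\ z+\sigma=H\alpha\}.
\end{align}
We also maintain an invertible matrix $M$, initially $I_r$, and put $\|z\|_M=\|M^{-1}z\|_\infty$. As long as $|(M^{-1}z)_i|>2$ for some $i$ and some column $z$ of $[I_r\ H]$, column $i$ of $M$ is replaced by $z$. By Cramer's rule, each such \emph{exchange} more than doubles $|\det M|$. The procedure therefore terminates, and afterwards all columns of $[I_r\ H]$ satisfy $\|z\|_M\le2$.

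\begin{lemma}\label{lem:data}
\begin{enumerate}
\item[(a)] For $z\in\R^r$, we have $\dist(z,\Bh)\le c\bar\varepsilon\|z\|_H$ and $\|z\|_M\le c\min\{\|z\|,\|z\|_H\}$.
\item[(b)] For $z\in\Bh$, we have $\|z\|_{H^\rd}\le c\|z\|$ and $\|z\|_H\le c\|z\|_M$.
\item[(c)] If all windows of a finite signal $\bar w$ are within distance $a$ of $\Bh$, then some nominal trajectory $w$, called a \emph{shadow} of $\bar w$, satisfies $\|w_t-\bar w_t\|\le ca$ for all $t$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) A measured window is within $c\bar\varepsilon$ of the nominal window with the same initial state and input. This gives the first bound. The second holds because all columns of $[I_r\ H]$ have $\|z\|_M\le2$.

(b) The matrix $H^\rd$ is within $c\bar\varepsilon$ of a fixed matrix whose image is $\Bh$ by Lemma~\ref{lem:FL}. This gives the first bound. For the second, write $z=H\alpha+e$ with $\|\alpha\|_1+\|e\|_1\le r\|z\|_M$, and let $e'$ be the orthogonal projection of $e$ onto $\Bh$. Then $\|e-e'\|=\dist(H\alpha,\Bh)\le c\bar\varepsilon\|\alpha\|_1$. Hence $\|z\|_H\le c\|\alpha\|_1+\|e'\|_{H^\rd}\le c\|z\|_M$.

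(c) Choose a nearest nominal window for each window of $\bar w$. Let $x_t$ be the initial state of the one starting at $t$, and take the remaining states from the last one. Consecutive choices agree up to $2a$ on $l$ samples. By observability, $x_{t+1}=Ax_t+B\bar u_t+f_t$ with $f_t=O(a)$, and $\bar y_t=Cx_t+D\bar u_t+O(a)$. Now subtract~\eqref{eq:deadbeat}.
\end{proof}

\section{Nominal trajectories under constraints}\label{sec:nom}
The objects in this section serve the analysis only. The controller does not compute them.

\subsection{Directions of unbounded motion}
Split the unobservable subspace of $(A,GC)$ into the invariant subspaces $\mathcal N$ and $\mathcal N^+$ that belong to eigenvalues with $|\lambda|\le1$ and $|\lambda|>1$, respectively. Choose $\mathcal C$ with $\R^n=\mathcal N\oplus\mathcal N^+\oplus\mathcal C$. Let $\Pi$ be the associated projection onto $\mathcal N$, and put $x^\rb=x-\Pi x$.

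Over $\mathbb C$, the space $\mathcal N$ splits into a Schur stable part and Jordan blocks with $|\lambda|=1$, which we call \emph{chains}. On a chain of length $\nu$ we choose coordinates $x^1,\dots,x^\nu$ with $(Ax)^i=\lambda(x^i+x^{i-1})$, where $x^0\coloneqq0$. Then
\begin{align}\label{eq:chain}
(A^tx)^i=\lambda^t\sum_{j=1}^i\binom t{i-j}x^j\qquad\text{for all integers }t.
\end{align}
For a chain vector $x$ and real $s\ge1$, put
\begin{gather*}
|x|_s=\max_i|x^i|s^{-i},\qquad\En(x,s)=s^{2\nu+1}|x|_s^2,\\
\tau(x)=\min\{s\ge1:|x|_s\le1\}.
\end{gather*}
The function $\En(x,\cdot)$ is nondecreasing, and $\En(x,as)\le a^{2n}\En(x,s)$ for $a\ge1$. By~\eqref{eq:chain}, $|A^tx|_s\le c|x|_s$ for $|t|\le3s$. For a general state, let $|x|_s$ be the sum of $\|x^\rb\|$, the norm of the stable part, and the values $|\cdot|_s$ of all chain components.

A trajectory of~\eqref{eq:sys} is \emph{tame} on an interval if $\|u_t\|+\|x_t^\rb\|\le c$ there. In this case $\Pi x_{t+1}=A\Pi x_t+O(1)$. If the interval starts at $0$, then~\eqref{eq:chain} yields
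\begin{align}\label{eq:forced}
|x_t-A^t\Pi x_0|_s\le c\qquad\text{for }s\ge\max\{t,1\}.
\end{align}
A nominal trajectory on a right half-line is \emph{regular} if it has finite cost and $\|Ew_t\|\le2\max_{v\in\mathbb K}\|v\|$ for all $t$.

\begin{lemma}\label{lem:struct}
\begin{enumerate}
\item[(a)] There is $\rho\in(0,1)$ such that every trajectory of~\eqref{eq:sys} with $\|Ew_t\|\le c$ on $[t',t''+n]$ satisfies
$\|x_t^\rb\|\le c(1+\rho^{t''-t}\|x_{t''}^\rb\|)$ on $[t',t'']$. In particular, regular trajectories are tame.
\item[(b)] For integers $t\ge0$ and $h\ge1$, we have $A^t\Pi=\sum_{j=0}^{n-1}\beta_jA^{i_j}\Pi$ with $0\le i_j<nh$ and $\sum_j|\beta_j|\le c(1+t/h)^n$.
\item[(c)] Consider $s$ consecutive states $x_t$ of a tame trajectory. If $x$ is a chain component of the first or the last of them, then $\En(x,\min\{s,\tau(x)\})\le c\sum_t\|x_t\|^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
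(a) The component in $\mathcal C$ is bounded, since $n$ consecutive values of $Ew$ determine it up to $O(\bar\varepsilon)$. The component in $\mathcal N^+$ then obeys an antistable recursion with bounded forcing, which we solve backwards. For regular trajectories, let $t''\to\infty$.

(b) Write $t=ah+i$ with $0\le i<h$. Interpolate $z^a$ in Newton form at the eigenvalues of $A^h|_{\mathcal N}$, counted with multiplicity. They lie in the closed unit disc. Hence the divided difference of order $j$ is at most $\binom aj$ in modulus, and the coefficients of the Newton basis polynomial of degree $j$ have $\ell_1$-norm at most $2^j$. Apply the Cayley--Hamilton theorem and multiply by $A^i$.

(c) Let $s'=\min\{s,\tau(x)\}$ and $h=\lfloor as'\rfloor$, with a small constant $a$ to be chosen. If $h<\nu$, then $s'\le c$ and the claim is trivial. Otherwise $|x|_{s'}\ge1$, and so $|x|_h\ge|x|_{s'}/a\ge1/a$. Place $x$ at time $0$. The last chain coordinate at time $t$ is $\lambda^tq(t)+O(|t|^\nu)$, where $q(t)=\sum_j\binom t{\nu-j}x^j$.

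The coefficient vector of the polynomial $\xi\mapsto q(\pm h\xi)$ arises from $(x^jh^{\nu-j})_j$ by a triangular map that is bounded, together with its inverse, uniformly in $h$. On polynomials of degree below $\nu$, the mean square over $\xi\in\{0,\frac1h,\dots,\frac{h-1}h\}$ is a positive definite form, and it converges to the $L^2[0,1]$ form as $h\to\infty$. Therefore
\[
\sum_{t=0}^{h-1}|q(\pm t)|^2\ge c^{-1}h^{2\nu+1}|x|_h^2 .
\]
The squared error terms sum to at most $ch^{2\nu+1}$. For small $a$, this is less than a quarter of the right-hand side, and the claim follows.
\end{proof}

\subsection{Joining trajectories}
Multiplying a trajectory by a slowly varying function destroys the dynamics. The next lemma repairs this with little effect on the constrained variables, even if the state is very large.

\begin{lemma}\label{lem:cut}
Let $w$ be a real or complex nominal trajectory with state $x$, and let $\phi$ be a real sequence. Put
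\begin{align*}
\omega_t(s)&=\max\{s^j|\Delta^j\phi_i|:1\le j\le n,\ |i-t|\le n\},\\
\zeta_t(s)&=\max\{|x_i|_s+\|u_i\|:t-n\le i\le t\},
\end{align*}
where the second maximum runs over times at which $w$ is defined. There is a nominal trajectory $w^\phi$ with state $x^\phi$, real if $w$ is real, such that for all $t$ and all $s\ge1$,
\begin{align}
\|E(w_t^\phi-\phi_tw_t)\|&\le c\,\omega_t(s)\zeta_t(s),\label{eq:cut1}\\
\|w_t^\phi-\phi_tw_t\|+\|x_t^\phi-\phi_tx_t\|&\le c\,\omega_t(1)\zeta_t(1).\label{eq:cut2}
\end{align}
\end{lemma}
\begin{proof}
We define linear maps $\Phi_t$. On $\mathcal N^+\oplus\mathcal C$ and on the stable part, let $\Phi_t=\phi_tI$. For a chain vector $x$, let $q$ be the polynomial of degree below $\nu$ with $x^i=\Delta^{\nu-i}q_t$, and set $(\Phi_tx)^i=\Delta^{\nu-i}(\phi q)_t$. The vector $Ax/\lambda$ lists the differences of the same polynomial at $t+1$. Hence only the first coordinate of $(\Phi_{t+1}A-A\Phi_t)x$ can be nonzero. By the discrete Leibniz rule, it equals
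\[
\lambda\Delta^\nu(\phi q)_t=\lambda\sum_{j=1}^\nu\binom\nu j(\Delta^j\phi_{t+\nu-j})\,x^j .
\]
The same rule shows that $\Phi_t-\phi_tI$, and $\Phi_{i+1}-\phi_iI$ for $i\in[t-n,t-1]$, are $O(\omega_t(1))$. The pair $(\Phi_ix_i,\phi_iu_i)$ satisfies the dynamics with the residual
\[
f_i=(\Phi_{i+1}A-A\Phi_i)\Pi x_i+(\Phi_{i+1}-\phi_iI)(Ax_i^\rb+Bu_i).
\]
Thus $\|f_i\|\le c\,\omega_t(s)\zeta_t(s)$ for $i\in[t-n,t-1]$ and every $s\ge1$. With~\eqref{eq:deadbeat}, set $x_t^\phi=\Phi_tx_t-\check x_t$ and $u_t^\phi=\phi_tu_t-\check u_t$. This trajectory is nominal and satisfies~\eqref{eq:cut2}. It satisfies~\eqref{eq:cut1} because $GC$ vanishes on the range of $\Phi_t-\phi_tI$. If $w$ is real, take real parts.
\end{proof}

\begin{lemma}\label{lem:tools}
\begin{enumerate}
\item[(a)] \emph{(Loops.)} For a chain vector $x$ and $s\ge4n$, there is a complex nominal trajectory $v$ with state $x$ at time $0$ that vanishes for $|t|\ge2s$. It satisfies $\|Ev_t\|\le c|x|_s$ and $\|v\|_{[-L,L]}^2\le c\,\En(x,\min\{L,s\})$ for all $L\ge1$.
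\item[(b)] \emph{(Blending.)} Let $t'\ge1$ and $R\ge c$. Let $w,w'$ be nominal and tame on $[0,2Rt']$, with initial states at distance at most $c$. Then some nominal trajectory $\phi w+(1-\phi)w'+e$ with $\phi_t\in[0,1]$ coincides with $w$ up to time $t'$ and with $w'$ from time $2Rt'$ on, where
\[
\|Ee_t\|\le\frac c{\log R},\qquad\|e\|\le\frac c{\log R}\|w-w'\|_{[t',2Rt']}.
\]
\item[(c)] \emph{(Gentle steering.)} For each $x\in\R^n$, there is a regular trajectory $g$ from $\Pi x$ with $\gamma(g_t)\le\frac14$ and
\begin{align}\label{eq:gentle}
\|g\|_{[0,L)}^2\le c\,(1+L/s)^{2n}\sum_{t=0}^{s-1}\|x_t\|^2
\end{align}
for all $L,s\ge1$ and every tame trajectory on $[0,s)$ with initial state $x$. The constant does not depend on $\delta$.
\item[(d)] \emph{(Strict feasibility.)} There is a constant $c_\delta$ with the following property. If a tame nominal trajectory from $x$ has $\gamma(w_t)\le1-\frac78\delta$ on $[0,c_\delta]$, then some regular trajectory $g$ from $x$ satisfies~\eqref{eq:gentle}, $\gamma(g_t)\le1-\frac34\delta$ for all $t$, and $\gamma(g_t)\le\frac14$ for $t\ge c_\delta$.
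\end{enumerate}
\end{lemma}
\begin{proof}
Fix a smooth $\psi:\R\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]$ and vanishes outside $[-1,1]$.

(a) Apply Lemma~\ref{lem:cut} to the free response $A^tx$ with $\phi_t=\psi(t/s)$. Here $Ew=0$, $\omega_t(s)\le c$, and $\omega_0(1)=0$. So~\eqref{eq:cut1} bounds $Ev$, and the state at time $0$ is $x$. By~\eqref{eq:cut2} and~\eqref{eq:chain}, $\|v_t\|\le c\|A^tx\|\le ch^\nu|x|_h$ for $|t|\le2h$. Take $h=\min\{L,s\}$.

(b) Let $\phi_t=\psi(\log(t/t')/\log R)$ for $t\ge t'$, and $\phi_t=1$ before. Then $\omega_t(t)\le c/\log R$ for $t\ge1$, and $\omega_t(1)=0$ unless $t$ is within $2n$ of $[\sqrt R\,t',Rt']$. For $w-w'$, we have $\zeta_t(t)\le c$ by~\eqref{eq:forced}. Take $w'+(w-w')^\phi$. The first bound is~\eqref{eq:cut1} with $s=t$. The second follows from~\eqref{eq:cut2} and observability.

(c) For each chain component $x'$ of $x$, take the loop from (a) with scale $c_1\tau(x')$, restricted to $t\ge0$. Add these loops and the free response of the stable part, and take the real part. Since $|x'|_{c_1\tau(x')}\le1/c_1$, a large constant $c_1$ gives $\gamma(g_t)\le\frac14$. The stable part has energy at most $c\|x\|^2$. For the chains, we have $\min\{L,c_1\tau(x')\}\le c_1(1+L/s)\min\{s,\tau(x')\}$, so Lemma~\ref{lem:struct}(c) gives~\eqref{eq:gentle}.

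(d) If $\|x\|$ is below a small constant, take the deadbeat response. Otherwise, blend $w$ into the trajectory from (c), whose initial state differs from $x$ by $x^\rb=O(1)$. Use $t'=1$ and a constant $R$ so large that $\gamma(e_t)\le\delta/8$, and put $c_\delta=2R$. The result differs from the trajectory in (c) by a signal of energy $O(1)$, and this is at most $c\|x\|^2$.
\end{proof}

\section{Robust data-driven MPC}\label{sec:robust}
\subsection{Data-driven MPC scheme}
Besides $\delta$, the scheme has one design parameter $\kappa$, a positive multiple of four. Put
\[
\Lambda=\kappa^{(n+3)^2},\quad\eta=\kappa\Lambda\bar\varepsilon,\quad t_0=0,\quad t_k=\kappa^{k+1}\ (k\ge1).
\]
\emph{Epoch} $k$ is the interval $I_k=[t_k,t_{k+1})$, and its prediction horizon is $\Hz_k=I_k\cup I_{k+1}$. Let $H_k,M_k$ be the matrices $H,M$ at time $t_k$. The controller generates a reference $w^\rr$, with $w_t^\rr=\tilde w_t$ for $t<0$, and tracks it.

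\emph{Planning.} At time $t_k$, solve
\begin{subequations}\label{eq:plan}
\begin{align}
P_k=\min_{\bar w}\ &\sum_{t\in\Hz_k}\ell(\bar w_t)\\
\text{s.t. }&\|\bar w_{[t-l,t]}\|_{H_k}\le\Lambda,\quad t\in\Hz_k,\label{eq:planH}\\
&\|(\bar w-w^\rr)_{[t_k-l,t_k-1]}\|\le\eta,\label{eq:planI}\\
&\gamma(\bar w_t)\le\bar\gamma_{k,t},\quad t\in\Hz_k,\label{eq:planC}
\end{align}
\end{subequations}
where $\bar\gamma_{k,t}=1-\delta/2$ on $I_k$ and $\bar\gamma_{k,t}=1-\delta$ on $I_{k+1}$. By~\eqref{eq:Hnorm}, constraint~\eqref{eq:planH} is the usual Hankel equation with a slack variable, together with a bound on weights and slack. Let $\bar w^k$ be any minimizer.

\emph{Probing.} Divide $I_k$ into slots of length $\kappa^{k+1}$. There are $\kappa$ or $\kappa-1$ of them. At the start of a slot with midpoint $t'$, solve, with the current $M$,
\begin{align}\label{eq:probe}
\begin{split}
\max_v\ &\|(\bar w^k+v)_{[t',t'+l]}\|_M\\
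\text{s.t. }&\|v_{[t-l,t]}\|_{H_k}\le\Lambda,\quad\|Ev_t\|\le1/\kappa\quad\text{for all }t,\\
&\|v\|^2\le P_k/\kappa^2,\quad v_t=0\text{ if }|t-t'|>\kappa^{k+1}/4.
\end{split}
\end{align}
The point $v=0$ is feasible. The objective is a maximum of $2r$ affine functions, so~\eqref{eq:probe} amounts to $2r$ convex programs.

\emph{Tracking.} Let $e=\tilde w-w^\rr$. At every multiple $t$ of $n+l$, solve
\begin{align}\label{eq:track}
\begin{split}
\min_{\bar e}\ &\max_{t\le i<t+n+l}\|\bar e_{[i-l,i]}\|_{H^\rd}\\
\text{s.t. }&\|(\bar e-e)_{[t-l,t-1]}\|\le\kappa^3\eta,\quad\bar e_{[t+n,t+n+l-1]}=0.
\end{split}
\end{align}

\begin{algorithm}[H]
\caption{Data-Driven MPC with Growing Horizons}\label{alg}
\begin{algorithmic}[1]
\Statex \textbf{Given:} both data records, $n,l,\bar\varepsilon,G,\mathbb K,\ell,\delta,\kappa$.
\Statex At each time $t\ge0$:
\State Update $H$ and $M$.
\State If $\|w^\rr_{[t-l,t-1]}\|\le\kappa^2\eta$, \emph{stop planning}: set the reference to zero from $t$ on, and skip step 3 from now on.
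\State Solve~\eqref{eq:plan} if an epoch starts and~\eqref{eq:probe} if a slot starts. Set $w_t^\rr=\bar w_t^k+v_t$ with the latest solutions.
\State Solve~\eqref{eq:track} if $n+l$ divides $t$. Apply the input component of $w_t^\rr+\bar e_t$ with the latest solution.
\end{algorithmic}
\end{algorithm}

\subsection{Main technical result}
From now on, $x_0\in(1-\delta)\mathbb X$ and
\begin{align}\label{eq:noise}
\varrho\coloneqq\kappa^{(n+4)^2}\bar\varepsilon\le1 .
\end{align}
Then $\kappa^3\eta\le\varrho/\kappa^5$. We write $\theta=1/\log\kappa$. Finitely many estimates below require $\kappa$ to exceed a constant, and $\kappa_0$ is the largest of these constants.

\begin{lemma}\label{lem:track}
Let $\kappa\ge\kappa_0$. As long as~\eqref{eq:plan} has been feasible, so is~\eqref{eq:track}, and $\|w_t-w_t^\rr\|\le c\kappa^3\eta$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:data}(a) and~\eqref{eq:planI}, the windows of $w^\rr$ are within $c\eta$ of $\Bh$ before planning stops, and within $\kappa^2\eta$ afterwards. So the windows of $e$ are within $c\kappa^2\eta$ of $\Bh$. Let $a=\|e_{[t-l,t-1]}\|$ at the start of a block of $n+l$ steps. A nearest nominal past, followed by the deadbeat response, is feasible for~\eqref{eq:track}. By Lemma~\ref{lem:data}(b), the optimal value is at most $c(a+\kappa^3\eta)$, and so is $\|\bar e\|$.

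The signal $e-\bar e$ has zero input in the block and an initial part of norm at most $\kappa^3\eta$. Its windows are within $c\kappa^3\eta+c\bar\varepsilon a$ of $\Bh$. By Lemma~\ref{lem:data}(c) and observability, it is $O(\kappa^3\eta+\bar\varepsilon a)$ throughout the block. The next value of $a$ is therefore at most $c\kappa^3\eta+a/2$. Since $a=0$ initially, the claim follows.
\end{proof}

We attach nominal trajectories to the plans. Let $w^{-1}$ be the nominal trajectory on $[-l,-1]$ from $x_{-l}$ under the applied input. Given $w^{k-1}$ and $\bar w^k$, take a shadow of $\bar w^k$. By~\eqref{eq:planI} and observability, its state at $t_k$ is within $c\eta$ of that of $w^{k-1}$. Adding a deadbeat response gives a nominal trajectory $w^k$ on $[-l,t_{k+2})$ with
\begin{align}\label{eq:shadow}
w^k_t=w_t^{k-1}\ \ (t<t_k),\qquad\|w_t^k-\bar w_t^k\|\le c\eta\ \ (t\in\Hz_k).
\end{align}
The error is only $c\eta/\kappa$ for $t\ge t_k+n$. Hence $w^k$ satisfies the initial constraint~\eqref{eq:planI} of epoch $k+1$, and this also holds for $k=-1$.

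Next, take a trajectory in the definition of $V_\delta(x_0)$ with cost at most $V_\delta(x_0)+\eta^2$. Add a deadbeat response of size $O(\bar\varepsilon)$ so that it continues $w^{-1}$. The result $w^*$ is regular, and for $t\ge0$,
\begin{align}\label{eq:star}
\begin{split}
\gamma(w_t^*)&\le1-\delta+c\eta,\\
J(w^*)&\le(1+\theta)V_\delta(x_0)+c\eta^2/\theta.
\end{split}
\end{align}

We say that epoch $k$ is \emph{started} if planning has not stopped by time $t_k$. For $k\ge1$, any $l$ consecutive reference samples in $I_{k-1}$ then have norm above $\kappa^2\eta$. Since $\|w^\rr\|_{I_{k-1}}^2\le cP_{k-1}$, it follows that
\begin{align}\label{eq:alive}
\kappa^4\eta^2t_k\le cP_{k-1}.
\end{align}

\begin{lemma}\label{lem:main}
Let $\kappa\ge\kappa_0$. For every started epoch $k$, the following holds.
\begin{enumerate}
\item[(a)] The closed loop is tame on $[-l-n,t_k)$.
\item[(b)] Let $w$ be a regular trajectory that coincides before $t_k$ with $w^{k-1}$ or with zero. If $k\ge1$, assume $\|w\|_{\Hz_k}^2\le\kappa^{2n+1}P_{k-1}$. Then $\|w_{[t-l,t]}\|_{H_k}\le\Lambda/\kappa$ for all $t\in\Hz_k$.
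\item[(c)] Problem~\eqref{eq:plan} has a feasible point $g^k$ that satisfies~\eqref{eq:planH} with $\Lambda/\kappa$ and~\eqref{eq:planC} with $\bar\gamma_{k,t}-\delta/4$. Moreover, $J_{\Hz_k}(g^k)\le c(P_k+\eta^2t_{k+2})$, and $P_k\le c\kappa^{2n}P_{k-1}$ if $k\ge1$.
\item[(d)] The trajectory $w^k$ is tame on $[0,t_{k+2}/2]$.
\end{enumerate}
\end{lemma}

The proof is in the Appendix. Statement (b) is the central one: however large the state is, the data represent every regular trajectory of moderate cost with weights bounded independently of $x_0$.

\subsection{Closed-loop guarantees}
\begin{theorem}[Uniform near-optimality]\label{thm}
Consider the setting of Section~\ref{sec:prelim} and fix $\delta\in(0,\frac12]$. There are constants $c,\kappa_0$ such that the following holds for all multiples $\kappa\ge\kappa_0$ of four, all $\bar\varepsilon$ satisfying~\eqref{eq:noise}, all $x_0\in(1-\delta)\mathbb X$, and all admissible disturbances and noise.
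\begin{enumerate}
\item[(i)] All problems in Algorithm~\ref{alg} are feasible, and the closed loop satisfies~\eqref{eq:con} for all $t\ge0$.
\item[(ii)] For all $T\ge1$,
\begin{align}\label{eq:main}
\sum_{t=0}^{T-1}\ell(w_t)\le\Big(1+\frac c{\log\kappa}\Big)V_\delta(x_0)+\varrho^2T.
\end{align}
\item[(iii)] We have $\|x_t\|\le c\sqrt{V_\delta(x_0)}+\varrho$ for all $t\ge0$. Planning stops in finite time, and from then on $\|x_t\|\le\varrho$.
\end{enumerate}
\end{theorem}
\begin{proof}
Feasibility follows from Lemmas~\ref{lem:track} and~\ref{lem:main}(c). Moreover, $\gamma(w_t)\le1-\delta/2+c/\kappa+c\kappa^3\eta\le1$, which proves (i). The rest has four parts. Part I compares a plan with nominal trajectories, and Part II exchanges pieces of the plan and of $w^*$. Part III sums over the epochs, and Part IV returns to the closed loop. We write $\epsilon_k=\eta^2t_{k+2}/\theta$.

\textbf{Part I.} Let $w$ be nominal, equal to $w^{k-1}$ before $t_k$, with $\gamma(w_t)\le\bar\gamma_{k,t}+c\theta$ on $\Hz_k$. Suppose that, for some $\iota\in\{0,1\}$, the trajectory $w-\iota w^k$ has a regular extension. We claim that
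\begin{align}\label{eq:opt}
P_k\le(1+c\theta)J_{\Hz_k}(w)+c\epsilon_k .
\end{align}
We may assume $J_{\Hz_k}(w)\le P_k$. For $k\ge1$, we then obtain $\|w-\iota w^k\|_{\Hz_k}^2\le c\kappa^{2n}P_{k-1}$ from~\eqref{eq:shadow}, \eqref{eq:alive}, and Lemma~\ref{lem:main}(c). So Lemma~\ref{lem:main}(b) applies to $w-\iota w^k$ for every $k\ge0$. Consider the candidate
\[
(1-a)\big(\iota\bar w^k+w-\iota w^k\big)+ag^k,\qquad a=c_1\theta,
\]
with a constant $c_1\ge1$. It satisfies~\eqref{eq:planI} by convexity. Its windows have $H_k$-norm at most $(1-a)\Lambda+\Lambda/\kappa\le\Lambda$. Its value of $\gamma$ is at most $\bar\gamma_{k,t}+c\theta-a\delta/4$, so it is feasible for large $c_1$. Convexity, \eqref{eq:young}, \eqref{eq:shadow}, and Lemma~\ref{lem:main}(c) give
\[
P_k\le(1+\theta)J_{\Hz_k}(w)+c\epsilon_k+ca(P_k+\epsilon_k).
\]
This implies~\eqref{eq:opt}.

\textbf{Part II.} For $k\ge1$ and $j\in\{k-1,k\}$, blend $w^j$ into $w^*$ by Lemma~\ref{lem:tools}(b) with $t'=t_k$ and $R=\sqrt\kappa$. This is allowed by Lemma~\ref{lem:main}(d), and both trajectories have the same state at time $0$. Call the result $p^{j,k}$. By~\eqref{eq:shadow} and~\eqref{eq:star}, there is a constant $c_0$ such that all $p^{j,k}$, and also $w^*$, satisfy
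\begin{align}\label{eq:conn}
\gamma(p_t)\le1-\delta/2+c_0\theta,\qquad t\in I_k .
\end{align}

A \emph{$k$-connection} is a nominal trajectory $p$ that equals $w^{k-1}$ before $t_k$, equals $w^*$ from $t_{k+1}$ on, and satisfies~\eqref{eq:conn}. Connections and their differences are regular. Define
\[
a_k=J_{I_k}(w^k),\quad a_k^*=J_{I_k}(w^*),\quad b_k=\min_pJ_{I_k}(p),
\]
where the minimum is over $k$-connections. It is attained because $\ell$ is coercive. The trajectory $w^*$ is a $0$-connection, and $p^{k,k}$ is a $k$-connection for $k\ge1$. Therefore
\begin{align}\label{eq:b}
b_0\le a_0^*,\qquad b_k\le c(a_k+a_k^*).
\end{align}
Let $p$ be an optimal $k$-connection, so that $J_{\Hz_k}(p)=b_k+a_{k+1}^*$. Part I with $\iota=0$ gives
\begin{align}\label{eq:P}
P_k\le2(b_k+a_{k+1}^*)+c\epsilon_k .
\end{align}

Now set $p'=p^{k,k+1}$ and $p''=w^k+p-p'$. On $I_k$, we have $p'=w^k$ and $p''=p$. On $I_{k+1}$, with $\phi$ and $e$ from the blending,
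\[
p'=\phi w^k+(1-\phi)w^*+e,\qquad p''=\phi w^*+(1-\phi)w^k-e .
\]
By convexity, the stage costs of the two convex combinations add up to at most $\ell(w_t^k)+\ell(w_t^*)$. With~\eqref{eq:young} and the bound on $\|e\|$, this yields
\begin{align}\label{eq:swap}
J_{\Hz_k}(p')+J_{\Hz_k}(p'')\le(1+c\theta)\big(J_{\Hz_k}(w^k)+J_{\Hz_k}(p)\big).
\end{align}
We estimate three of these terms. Since $p'$ is a $(k+1)$-connection, $J_{\Hz_k}(p')\ge a_k+b_{k+1}$. Part I applies to $p''$ with $\iota=1$, because $p''-w^k=p-p'$ and $\|Ee_t\|\le c\theta$. Thus $J_{\Hz_k}(p'')\ge(1-c\theta)P_k-c\epsilon_k$. Finally, $J_{\Hz_k}(w^k)\le(1+\theta)P_k+c\epsilon_k$ by~\eqref{eq:shadow}. The leading terms $P_k$ cancel in~\eqref{eq:swap}, and we obtain
\begin{align}\label{eq:tele}
a_k+b_{k+1}-b_k\le a_{k+1}^*+c\theta(b_k+a_{k+1}^*+P_k)+c\epsilon_k .
\end{align}

\textbf{Part III.} Suppose that epochs $0,\dots,N$ are started. Put $S=\sum_{k\le N}a_k$, $P=\sum_{k\le N}P_k$, and $S^*=J(w^*)$. We have $\epsilon_0\le\kappa^4\eta^2$, and~\eqref{eq:alive} gives $\epsilon_k\le\theta P_{k-1}$ for $k\ge1$. Summing~\eqref{eq:P} and using~\eqref{eq:b} yields $P\le c(S+S^*+\kappa^4\eta^2)$. Summing~\eqref{eq:tele}, with $b_{N+1}\ge0$ and $b_0\le a_0^*$, then yields
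\[
S\le S^*+c\theta(S+S^*)+c\kappa^4\eta^2 .
\]
By~\eqref{eq:star}, uniformly in $N$,
\begin{align}\label{eq:SP}
\begin{split}
S&\le(1+c\theta)V_\delta(x_0)+c\kappa^4\eta^2,\\
P&\le cV_\delta(x_0)+c\kappa^4\eta^2 .
\end{split}
\end{align}

\textbf{Part IV.} By~\eqref{eq:alive} and~\eqref{eq:SP}, only finitely many epochs are started, so planning stops. Let $N$ be the last one. Before the stop, $w_t=w_t^k+v_t+O(\kappa^3\eta)$ on $I_k$. After it, $w_t=O(\kappa^3\eta)$. All probes together have energy at most $P/\kappa$. By~\eqref{eq:young},
\[
\sum_{t<T}\ell(w_t)\le(1+\theta)S+\frac c\theta\Big(\frac P\kappa+\kappa^6\eta^2T\Big).
\]
Now~\eqref{eq:SP} and $\kappa^3\eta\le\varrho/\kappa^5$ give (ii). Moreover, $\|w_t\|\le c\sqrt P+c\kappa^3\eta$ for all $t\ge0$, and the first term is absent after the stop. Observability gives (iii).
\end{proof}

Near the origin, $V_\delta(x)\le c\|x\|^2$, so (iii) is practical asymptotic stability. For fixed $\kappa$, the ultimate bound is linear in $\bar\varepsilon$. Only the last $\delta$-fraction of the maximal region $\mathbb X$ is given up.

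\begin{corollary}[Global near-optimality]\label{cor:global}
Suppose that $G=0$ and that all eigenvalues of $A$ lie in the closed unit disc. For every $\mu>0$, there are $\delta$, $\kappa$, and $\hat\varepsilon,c_\mu>0$ such that, for all $\bar\varepsilon\le\hat\varepsilon$, all $x_0\in\R^n$, and all $T\ge1$,
\[
\sum_{t=0}^{T-1}\ell(w_t)\le(1+\mu)V_0(x_0)+c_\mu\bar\varepsilon^2T .
\]
\end{corollary}
\begin{proof}
Here $\Pi=I$, so Lemma~\ref{lem:tools}(c) gives $\mathbb X=\R^n$. Let $w$ be any finite-cost trajectory in the definition of $V_0(x)$. Letting $L=s\to\infty$ in~\eqref{eq:gentle} gives $J(g)\le c_1J(w)$, with $c_1$ independent of $\delta$. The trajectory $(1-2\delta)w+2\delta g$ has $\gamma\le1-\delta$. Hence $V_\delta\le(1+2c_1\delta)V_0$. In Theorem~\ref{thm}, choose first $\delta$ and then $\kappa$.
\end{proof}

The eigenvalue condition is necessary, since otherwise $V_0$ is infinite somewhere. For quadratic costs, the closed loop is also close to the optimal trajectory itself.

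\begin{corollary}[Comparison of trajectories]\label{cor:traj}
In Theorem~\ref{thm}, let $\ell$ be a quadratic form, and let $w^{\mathrm{opt}}$ attain $V_0(x_0)$. Then, for all $T\ge1$,
\begin{align*}
\sum_{t=0}^{T-1}\ell(w_t-w_t^{\mathrm{opt}})\le{}&2\big(V_\delta(x_0)-V_0(x_0)\big)\\
&+\frac c{\log\kappa}V_\delta(x_0)+\varrho^2T .
\end{align*}
\end{corollary}
\begin{proof}
Take a shadow of $w^\rr$ up to the stop. Use deadbeat responses to make it start at $x_0$ and to end it at the origin. The result $w'$ satisfies~\eqref{eq:con}, and $\|w_t-w_t'\|\le c\kappa^3\eta$ for all $t\ge0$. By Part III,
\[
\|w'-w^\rr\|_{[0,\infty)}^2\le c\eta^2t_{N+1}+c\kappa^4\eta^2\le c\theta^2P+c\kappa^4\eta^2 .
\]
As in Part IV, it follows that $J(w')\le(1+c\theta)V_\delta(x_0)+c\kappa^5\eta^2$. The trajectory $w^{\mathrm{opt}}$ minimizes the Hilbert space norm $\sqrt J$ over a closed convex set that contains $w'$. Hence $J(w'-w^{\mathrm{opt}})\le J(w')-V_0(x_0)$, and the claim follows.
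\end{proof}

\begin{remark}
In~\cite{Bongard}, the offline input must be persistently exciting of order $L+l+n$, and the horizon $L$ grows with the region of attraction. Here the order $l+1+n$ suffices for all of $(1-\delta)\mathbb X$. Theorem~\ref{thm} also gives hard output constraint satisfaction without terminal ingredients in the planning problem. It makes no claim about the unmodified one-step scheme of~\cite{Bongard}.
\end{remark}

\begin{remark}
The result is qualitative. As in~\cite{Bongard}, the constants depend on the unknown plant, and we do not compute them from data. The exponents are not optimized, and the loss in~\eqref{eq:main} decays only logarithmically in $\kappa$. Horizons and data matrices grow until planning stops. One-sided hard output constraints are not covered, although they can be included in $\ell$ as soft constraints.
\end{remark}

\section{Example}\label{sec:ex}
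The following analytical example shows why the order of learning and control matters. An integrator $a^+=a+u_1$ and a triple integrator
\[
b_1^+=b_1+u_2,\qquad b_2^+=b_2+b_1,\qquad b_3^+=b_3+b_2
\]
share the constraint $|u_1|+|u_2|\le1$. Let $y=(a,b_3)$ and $\ell(w)=\|w\|^2$. Start from $a=X\ge1$ and $b=(0,0,X^{9/7})$. By Lemmas~\ref{lem:struct}(c) and~\ref{lem:tools}(a), each of the two chains contributes a cost of order $X^3$. Their time scales, however, are $X$ and $X^{3/7}$.

A nearly optimal controller must therefore regulate the triple integrator long before the first integrator has moved by a noticeable fraction. It must also probe with care. Applying a fixed nonzero $u_2$ for a fixed fraction of $X$ steps costs order $X^7$, however small these two numbers are. Thus small probing inputs and short experiments alone do not bound the cost ratio. The energy constraint in~\eqref{eq:probe} excludes such probes, and Lemma~\ref{lem:main}(b) shows that the remaining ones are informative enough. Corollary~\ref{cor:global} covers all $X$ with one tuning and one noise bound.

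\section{Conclusion}\label{sec:concl}
For minimal linear plants with two-sided convex constraints and small bounded noise, data-driven MPC can approach the model-based optimum for slightly tightened constraints uniformly over its whole domain. For plants that can be globally stabilized by bounded inputs, and without output constraints, the result is global. In this setting, the noise bound need not shrink as the initial state grows. Open questions include the best dependence of the loss on the noise level, one-sided hard constraints, and implementations with bounded computational effort.

\appendix[Proof of Lemma~\ref{lem:main}]
We use induction on $k$, assuming (a)--(d) for all earlier epochs. Part I proves (a). Part II quantifies what probing has revealed, and Part III deduces (b). Part IV proves (c) and (d). The tameness constant in (d) will depend only on the plant and the constraints, so no constant grows during the induction.

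We write $x_t^{\mathrm{cl}}$ for the closed-loop state. Let $\mathcal Ox$ be the window of the free response from $x$, and put $F=M_k^{-1}\mathcal O$. By Lemma~\ref{lem:data}(a), $\|F\|\le c$. A nominal or measured window $z$ with initial state $x$ and bounded input equals $\mathcal Ox+O(1)$. Therefore
\begin{align}\label{eq:F}
\|z\|_{M_k}\le\|Fx\|+c,\qquad\|Fx\|\le c(\|z\|_{M_k}+1).
\end{align}
In particular,
\begin{align}\label{eq:seen}
\|Fx_t^{\mathrm{cl}}\|\le c\qquad\text{for }-l-n\le t<t_k-l .
\end{align}

\textbf{Part I.} For $t\le0$, apply Lemma~\ref{lem:struct}(a) to the initial record followed by a finite-cost trajectory from $x_0$ that satisfies~\eqref{eq:con}. On $[0,t_k)$, Lemma~\ref{lem:track} shows that the closed loop is within $c\kappa^3\eta$ of the sum of $w^{k-1}$ and a shadow of the probes applied so far. The trajectory $w^{k-1}$ is tame by (d). The shadow of the probes ends in a state of size $O(\eta)$, so a deadbeat response extends it to a regular, hence tame, trajectory. Observability now gives (a).

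\textbf{Part II.} Let $k\ge1$. For a chain of length $\nu$, put
\[
s=\min\big\{t_k,\ (1+P_{k-1})^{1/(2\nu+1)}\big\}.
\]
We show that every vector $x$ in this chain satisfies
\begin{align}\label{eq:learned}
\|Fx\|\le c\kappa^{n+1}|x|_s .
\end{align}
If $P_{k-1}\le1$, then $s\le2$ and this is trivial. So let $P_{k-1}>1$.

Every window measured in epoch $k-1$ is the sum of a planned window, a probe window, and a term $O(\kappa^3\eta)$. By Lemma~\ref{lem:data}(a), its $M_{k-1}$-norm is at most $c\Lambda$. Hence $|\det(M_{k-1}^{-1}M_k)|\le(c\Lambda)^r$, and the epoch causes at most $c\log\kappa<\kappa-1$ exchanges. Some slot therefore causes none.

Let $t'$ be the midpoint of this slot and $M$ the matrix in force during it. The measured window on $[t',t'+l]$ has $M$-norm at most $2$. By Lemma~\ref{lem:track}, the optimal value of~\eqref{eq:probe} is then at most $3$. The feasible set of~\eqref{eq:probe} is symmetric, so every feasible $v$ has $\|v_{[t',t'+l]}\|_M\le3$. The columns of $M$ have $M_k$-norm at most $2$. Thus
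\begin{align}\label{eq:quiet}
\|v_{[t',t'+l]}\|_{M_k}\le6r\qquad\text{for every feasible }v.
\end{align}

Put $h=\max\{4n,s/(10\kappa)\}$. Consider a chain vector $x$ with $|x|_h=1/(c_1\kappa)$, where $c_1$ is a large constant. Take the loop from Lemma~\ref{lem:tools}(a) with scale $h$, centered at $t'$, and let $v$ be its real or imaginary part. The slot has length $t_k/\kappa\ge\kappa$, so $v$ vanishes outside its middle half. Moreover, $\|Ev_t\|\le1/\kappa$ and
\[
\|v\|^2\le ch^{2\nu+1}|x|_h^2\le cP_{k-1}|x|_h^2\le P_{k-1}/\kappa^2 .
\]
By (b) and (c) for epoch $k-1$, the windows of $v$ have $H_{k-1}$-norm at most $\Lambda$. Hence $v$ is feasible, and~\eqref{eq:F} and~\eqref{eq:quiet} give $\|Fx\|\le c$. Homogeneity and $|x|_h\le(10\kappa)^n|x|_s$ prove~\eqref{eq:learned}.

\textbf{Part III.} Let $w$ be as in (b), with state $x_t$. It is regular and hence tame. By~\eqref{eq:F} and Lemma~\ref{lem:data}(b), it suffices to prove
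\begin{align}\label{eq:goal}
\|Fx_t\|\le c\kappa^{n^2+6n+1},\qquad t\in[t_k-l,t_{k+2}-l).
\end{align}
We treat the case that $w$ continues $w^{k-1}$. If $w$ starts from zero, the same argument applies with all $\beta_j=0$.

First let $k=0$. Apply Lemma~\ref{lem:struct}(b) with $h=1$, counting time from $-l-n$. Together with~\eqref{eq:forced} and $t_2=\kappa^3$, it gives
\[
x_t=\sum_j\beta_jx_{i_j}^{\mathrm{cl}}+O(\kappa^{3n}),\qquad\sum_j|\beta_j|\le c\kappa^{3n},
\]
where $i_j\in[-l-n,-l)$. Then~\eqref{eq:seen} yields~\eqref{eq:goal}.

Now let $k\ge1$. Apply Lemma~\ref{lem:struct}(b) to $t-t_k/2$ with $h=\lfloor t_k/(4n)\rfloor$. Since $t_{k+2}=\kappa^2t_k$, we obtain
\[
A^t\Pi=\sum_j\beta_jA^{i_j}\Pi,\qquad\sum_j|\beta_j|\le c\kappa^{2n},
\]
where $i_j\in[t_k/2,3t_k/4]$. Put $\xi=x_t-\sum_j\beta_jx_{i_j}^{\mathrm{cl}}$. Both trajectories start at time $0$ within $c\bar\varepsilon$ of the same state, whose free response cancels in $\xi$. Hence~\eqref{eq:forced} gives
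\begin{align}\label{eq:xi}
|\xi|_{t_{k+2}}\le c\kappa^{2n}.
\end{align}
This bounds $\xi^\rb$ and the stable part of $\xi$. By~\eqref{eq:seen} and~\eqref{eq:learned}, it remains to show that each chain component $\xi'$ satisfies
\begin{align}\label{eq:last}
|\xi'|_s\le c\kappa^{n^2+5n},
\end{align}
with $s$ as in Part II. Put $s'=\kappa^{n+1}s$.

If $s'\ge t_k/8$, then $t_{k+2}/s\le8\kappa^{n+3}$, and~\eqref{eq:last} follows from~\eqref{eq:xi}.

If $s'<t_k/8$, then $s^{2\nu+1}=1+P_{k-1}$. Each of the states $x_t$ and $x_{i_j}^{\mathrm{cl}}$ is the first or the last of $t_k/8$ consecutive states of a tame trajectory whose squared norms sum to at most $c\kappa^{2n+1}P_{k-1}$. For $x_t$, this follows from the assumption in (b), \eqref{eq:shadow}, \eqref{eq:alive}, and observability. For the closed loop, it follows from Lemma~\ref{lem:track}, since $\kappa^6\eta^2t_k\le c\kappa^2P_{k-1}$.

Let $x'$ be the chain component of one of these states, and suppose that $\tau(x')>s'$. Then Lemma~\ref{lem:struct}(c) gives
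\[
\kappa^{3n+3}(1+P_{k-1})\le(s')^{2\nu+1}\le\En(x',s')\le c\kappa^{2n+1}P_{k-1},
\]
which is false for $\kappa\ge\kappa_0$. Thus $|x'|_{s'}\le1$, and so $|x'|_s\le\kappa^{n(n+1)}$. The triangle inequality gives~\eqref{eq:last}, which proves (b).

\textbf{Part IV.} Apply Lemma~\ref{lem:tools}(d) at time $t_k$ to $w^{k-1}$ if $k\ge1$, and to $w^*$ if $k=0$. Its hypothesis holds because these trajectories are tame on $[t_k,t_{k+1}/2]$ and satisfy $\gamma\le1-\delta+c\eta$ there. Let $g^k$ equal $w^{k-1}$ before $t_k$ and the resulting trajectory afterwards. It satisfies~\eqref{eq:planI}, and it satisfies~\eqref{eq:planC} with margin $\delta/4$.

For $k\ge1$, use~\eqref{eq:gentle} with $w^{k-1}$ and $s=t_{k+1}/4$. By~\eqref{eq:shadow}, \eqref{eq:alive}, and observability,
\[
\|g^k\|_{\Hz_k}^2\le c\kappa^{2n}(P_{k-1}+\eta^2t_{k+1})\le c\kappa^{2n}P_{k-1}.
\]
So (b) applies to $g^k$, as it does for $k=0$. Hence~\eqref{eq:plan} is feasible, and $P_k\le c\kappa^{2n}P_{k-1}$ for $k\ge1$. The feasible set is compact, so $\bar w^k$ and $w^k$ exist.

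To prove (d), consider the linear map that sends a nominal window to the part $x^\rb$ of its initial state. Extend it to $\R^r$ by orthogonal projection onto $\Bh$. By (a), it is bounded by $c$ on the columns of $H_k$. By~\eqref{eq:planH} and~\eqref{eq:shadow}, the state of $w^k$ at time $3t_{k+2}/4$ therefore satisfies $\|x^\rb\|\le c\Lambda$. For $t\le t_{k+2}/2$, Lemma~\ref{lem:struct}(a) gives
\[
\|x_t^\rb\|\le c_2\big(1+c\Lambda\rho^{\kappa^3/4}\big)\le2c_2 ,
\]
where $c_2$ depends only on the plant and the constraints. This proves (d).

Finally, use~\eqref{eq:gentle} for the same $g^k$, now with $w^k$ and $s=t_{k+2}/4$. This gives $J_{\Hz_k}(g^k)\le c(P_k+\eta^2t_{k+2})$ and completes (c). $\hfill\square$

\end{document}
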